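\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\vol}{vol}

\title{Commitment and Randomization\\ with Infinitely Many Actions or States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much finiteness does it take for Sender to value commitment exactly when he values randomization? Kamenica and Lin prove this equivalence for generic finite games. We consider finitely many states (at least two), a compact action set $A\subset\R^d$, and utilities of class $C^s$ in the action, with genericity in the sense of prevalence. The equivalence holds generically in precisely three cases: $s=0$ and $A$ is finite; $0<s<2$ and $A$ is arbitrary; or $s\ge2$ and the nearest-point map onto $A$ has zero derivative almost everywhere. On the line, the last condition says that $A$ has measure zero. In every other case we construct a non-negligible set of games in which commitment is valuable and a partition is optimal. With finitely many actions (at least two) and bounded utilities, the equivalence holds generically if and only if the prior is purely atomic.

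\medskip
\noindent\textit{Keywords}: Bayesian persuasion; cheap talk; prevalence

\noindent\textit{JEL Codes}: C72, D82, D83
\end{abstract}

\section{Introduction}

Commitment and randomization go together in finite communication games. \citet{KL} show that, for generic preferences, Bayesian persuasion gives Sender strictly more than cheap talk if and only if no partitional experiment is optimal. They stress that their analysis depends on having finitely many actions and states, and they observe that the conclusion can fail with an interval of actions or an atomless prior. How far can their theorem be extended?

We answer this question exactly, relaxing one finiteness assumption at a time. Throughout, ``generic'' means prevalent, the usual extension of ``Lebesgue almost every'' to function spaces.

Suppose first that there are finitely many states, at least two, and that the action set $A$ is a compact subset of $\R^d$. The answer depends on the smoothness $s$ of utilities, and the dependence is not monotone (Theorem~\ref{thm:main}). Among continuous utilities, the theorem cannot be improved at all: it fails for every infinite $A$, even a convergent sequence. Among $C^s$ utilities with $0<s<2$, finiteness can be dropped: the theorem holds for every $A$, even a cube. Among $C^s$ utilities with $s\geq2$, it holds if and only if $A$ has a geometric property that we call stickiness. A subset of the line is sticky if and only if it has measure zero.

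For $s>0$, only one direction of the equivalence is ever at risk. Whatever $A$ is, generically, a Sender who values randomization, either under commitment or in cheap talk, values commitment (Theorem~\ref{thm:converse}).

Suppose next that $A$ is finite, with at least two elements, and that utilities are bounded. Then the equivalence holds generically if and only if the prior is purely atomic (Theorem~\ref{thm:states}).

\subsection*{Illustrative example}

A school (Sender) grades a student who is equally likely to be of low or high ability. An employer (Receiver) chooses a wage $a\in A$ to minimize the expectation of $(a-y_\omega)^2$, where $0<y_L<y_H<1$. The school gets $a$ from a low student and $2a$ from a high one.

Let $A=[0,1]$. When the employer assigns probability $\mu$ to high ability, the school's payoff is $(1+\mu)(y_L+\mu(y_H-y_L))$. This is strictly convex, so truthful grading is uniquely optimal. It is not a cheap-talk equilibrium, since the school would give everyone the high grade. Thus commitment is valuable and randomization is not. A committed school refrains from promoting a fraction $\varepsilon$ of low students because doing so lowers the wage of every high student by an amount of order $\varepsilon$.

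Now let $A$ be the middle-thirds Cantor set. For almost every $(y_L,y_H)$, the wages paid under truthful grading do not react to a small change in beliefs. If the two wages differ, promoting a few low students is profitable, as it would be with finitely many wages.

So what matters is whether Receiver responds to a small lie at first order. Our results identify when such a response can survive perturbations of preferences. For a Cantor set of positive measure, it survives $C^2$ perturbations. Even for the interval, a generic $C^1$ perturbation destroys it.

\subsection*{Related literature}

We compare cheap talk \citep{CS} with Bayesian persuasion \citep{KG}. The closest paper is \citet{KL}, from which we take the question and two arguments. One is that a partitional optimum must be immune to small lies. The other is to rule out mixing first by Receiver and then by Sender. Their Online Appendix B.1 gives a quadratic counterexample with $A=[0,1]$ and treats atomless priors by appeal to \citet{Zeng}. It does not ask what holds generically in infinite games. \citet{LR} and \citet{CD} compare communication protocols when Sender's utility is state-independent.

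The preferences in our example are of the kind studied by \citet{RS}. \citet{KCW} give conditions for full disclosure when actions form an interval and Receiver obeys a first-order condition. Given this work, failure on an interval with smooth utilities is to be expected. Our construction must cover every non-sticky set, where best responses may jump and no first-order condition is available.

Prevalence is due to \citet{Chr} and \citet{HSY}; see also \citet{AZ}. \citet{ABJS} use it to relate randomization to Pareto efficiency under atomless priors. The use of Alexandrov's theorem to obtain generic growth conditions appears in \citet{BDL}. Our Lemma~\ref{lem:isolate} adapts the isolation technique of \citet{MVV} and \citet{BV}. That rough random perturbations confine maximizers to thin sets is familiar from work on the Burgers equation \citep{Sinai}.

\section{Set-up and definitions}

\subsubsection*{Preferences and beliefs}

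Until Section~\ref{sec:states}, the state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$, and the prior $\mu_0$ has full support. The action set $A\subset\R^d$ is non-empty and compact. Fix a closed cube $Q$ whose interior contains $A$.

For $s\in[0,\infty]$, let $C^s$ be the usual space of functions on $Q$, with its usual topology. Thus $C^0$ consists of the continuous functions, and for non-integer $s$ the derivatives of order $\lfloor s\rfloor$ are H\"older with exponent $s-\lfloor s\rfloor$. An \emph{environment} specifies utilities $u_S(\cdot,\omega),u_R(\cdot,\omega)\in C^s$ for Sender (he) and Receiver (she) in each state.

\subsubsection*{Values of commitment and randomization}

We follow the terminology of \citet{KL}. Fix any finite message set $M$ with $|M|\ge n$. A profile consists of strategies $\sigma:\Omega\to\Delta M$ and $\rho:M\to\Delta A$. Its \emph{outcome} is the induced distribution on $A\times\Omega$. It is a \emph{persuasion profile} if $\rho$ is a best response to $\sigma$, and a \emph{cheap-talk equilibrium} if, in addition, $\sigma$ is a best response to $\rho$. It is \emph{partitional} if $\sigma$ is deterministic.

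Let $V$ and $T$ be Sender's highest payoffs over persuasion profiles and over cheap-talk equilibria. Let $V^p$ and $T^p$ be his highest payoffs over the partitional ones. A persuasion profile that yields $V$ is \emph{optimal}. \emph{Commitment is valuable} if $V>T$. \emph{Committed Sender values randomization} if $V>V^p$, and \emph{cheap-talk Sender values randomization} if $T>T^p$. By \emph{the equivalence} we mean the statement
\[
V>T\quad\Longleftrightarrow\quad V>V^p .
\]

\subsubsection*{Genericity}

A \emph{probe} is a random environment $W$ that takes values in a compact set. A Borel set $F$ of environments is \emph{shy} if there is a probe with $\Pr(u+W\in F)=0$ for every environment $u$. A claim holds \emph{generically} if it holds outside a shy set. Finite unions of shy sets are shy, non-empty open sets are not, and in finite dimensions shy means Lebesgue null \citep{HSY}. For finite games, this is therefore the notion used by Kamenica and Lin.

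\subsubsection*{Sticky action sets}

For $y\in\R^d$, let $P(y)$ be a point of $A$ nearest to $y$. This is the action of a Receiver with quadratic loss whose expected bliss point is $y$. We call $A$ \emph{sticky} if $P$ has derivative zero at Lebesgue almost every $y$. How ties are broken does not matter.

\section{Commitment and randomization with infinitely many actions}

\begin{thm}\label{thm:main}
Fix a finite state space with at least two states, a full-support prior, and a non-empty compact $A\subset\R^d$. Consider environments of class $C^s$.
\begin{enumerate}
\item[(i)] If $s=0$, the equivalence holds generically if and only if $A$ is finite.
\item[(ii)] If $0<s<2$, the equivalence holds generically.
\item[(iii)] If $2\le s\le\infty$, the equivalence holds generically if and only if $A$ is sticky.
\end{enumerate}
Whenever it does not hold generically, the set of environments with $V=V^p>T$ is not shy.
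\end{thm}

We sketch the reasoning here; all proofs are in the Appendix. Suppose a partition is optimal but some type of Sender prefers another type's action. Letting him lie with probability $\varepsilon$ brings a direct gain of order $\varepsilon$. Receiver's reaction must therefore cost Sender something of the same order. With differentiable utilities, this requires actions arbitrarily near her optimum at which her loss is at most quadratic in the distance.

When $0<s<2$, a small perturbation can have unbounded curvature at fine scales. A random one makes Receiver's optimum so pronounced that her reaction is negligible. When $s\ge2$, curvature is bounded, so only the shape of $A$ can suppress the reaction. If $A$ is not sticky, we line up the states along a direction in which Receiver reacts, and we let Sender's stakes grow geometrically along that line. Every pooling of states then costs the higher states more than it gives the lower ones. When $s=0$, there is no limit on how fast utilities may vary near an accumulation point of $A$. Given any probe, we can build a first-order reaction there that the probe is too flat to disturb.

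The next result describes the condition in part (iii).

\begin{prop}\label{prop:sticky}
Let $A\subset\R^d$ be non-empty and compact.
\begin{enumerate}
\item[(i)] If every coordinate projection of $A$ has measure zero in $\R$, then $A$ is sticky.
\item[(ii)] If $A$ has positive measure in $\R^d$, then $A$ is not sticky.
\item[(iii)] If $A$ has measure zero in $\R^d$, then $A\cup D$ is compact and sticky for some countable set $D$.
\end{enumerate}
\end{prop}

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $d=1$ and $s\ge2$. The equivalence holds generically if and only if $A$ has Lebesgue measure zero.
\end{cor}

In higher dimensions, stickiness is not a matter of size. A segment in the plane is not sticky, so the equivalence fails on a non-shy set of smooth environments. By part (iii), it can be restored by \emph{adding} countably many actions.

\section{Commitment and randomization in cheap talk}

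The other direction of the equivalence places no restriction on the compact set $A$. Neither does Theorem 2 of \citet{KL}.

\begin{thm}\label{thm:converse}
In the setting of Theorem~\ref{thm:main}, let $s>0$. Generically, if $V=T$, then a partitional cheap-talk equilibrium yields $V$. Hence, generically, commitment is valuable whenever either committed Sender or cheap-talk Sender values randomization.
\end{thm}

With finitely many actions, a generic Sender is never indifferent between two actions in the same state. With a continuum, such indifferences cannot be perturbed away. We show instead that they generically do not arise between actions that an \emph{optimal} profile induces in that state.

Take differentiable utilities, and suppose that an indifference persisted over a positive-measure set of perturbations. The optimal actions would have to move so as to offset the direct effect of each perturbation. We find a perturbation with no direct effect for which the offsetting term is the second derivative of the persuasion payoff. That second derivative must then vanish. Because the persuasion payoff is convex in Sender's utility, the offsetting term vanishes for \emph{every} perturbation, and the indifference cannot persist.

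Kamenica and Lin apply their result to grading: a school values commitment to a grading policy if and only if it strictly prefers to treat identical students differently. Suppose that employers choose wages from an interval and utilities are smooth. Our theorems say that the ``if'' part remains generically true and the ``only if'' part does not.

\section{Which priors preserve the equivalence?}\label{sec:states}

Now let $A$ be finite, and let $\mu_0$ be a Borel probability measure on a Polish space $\Omega$. Environments are the elements of $L^\infty(\mu_0)^{2|A|}$. The message set is finite with $|M|\ge|A|$, strategies are measurable, and the four payoffs are defined as suprema.

\begin{thm}\label{thm:states}
Let $2\le|A|<\infty$. The equivalence holds generically if and only if $\mu_0$ is purely atomic. If $\mu_0$ is not purely atomic, then $V=V^p>T$ on a non-empty open set of environments.
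\end{thm}

The failure comes from purification, as in \citet{Zeng}. The new part is the positive one. With finitely many states, Receiver generically has a unique best response to every event. With countably many states there are uncountably many events, and Sender may well find one that leaves her exactly indifferent. We show that such an event is generically not part of an optimal experiment.

We close with the limits of these results. They concern prevalence, and we do not claim the same classification under Baire category. They do not cover games in which actions and states are both infinite. We also leave open whether Theorem~\ref{thm:converse} holds for $s=0$.

\begin{thebibliography}{99}
\bibitem[Anderson and Zame(2001)]{AZ} R. Anderson and W. Zame. Genericity with infinitely many parameters. \emph{Advances in Theoretical Economics}, 1, 2001.
\bibitem[Arieli et~al.(2026)]{ABJS} I. Arieli, Y. Babichenko, A. Jain, and R. Smorodinsky. Randomization and efficiency under incomplete information. arXiv:2510.12508, version of October 2026.
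\bibitem[Beier and V\"ocking(2006)]{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Bolte et~al.(2009)]{BDL} J. Bolte, A. Daniilidis, and A. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117, 2009.
\bibitem[Christensen(1972)]{Chr} J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. \emph{Israel Journal of Mathematics}, 13, 1972.
\bibitem[Corrao and Dai(2023)]{CD} R. Corrao and Y. Dai. The bounds of mediated communication. arXiv:2303.06244, 2023.
\bibitem[Crawford and Sobel(1982)]{CS} V. Crawford and J. Sobel. Strategic information transmission. \emph{Econometrica}, 50, 1982.
\bibitem[Hunt et~al.(1992)]{HSY} B. Hunt, T. Sauer, and J. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27, 1992.
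\bibitem[Kamenica and Gentzkow(2011)]{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.
\bibitem[Kamenica and Lin(2025)]{KL} E. Kamenica and X. Lin. Commitment and randomization in communication. arXiv:2410.17503, version of November 2025.
\bibitem[Kolotilin et~al.(2023)]{KCW} A. Kolotilin, R. Corrao, and A. Wolitzky. Persuasion and matching: optimal productive transport. arXiv:2311.02889, 2023.
\bibitem[Lipnowski and Ravid(2020)]{LR} E. Lipnowski and D. Ravid. Cheap talk with transparent motives. \emph{Econometrica}, 88, 2020.
\bibitem[Mulmuley et~al.(1987)]{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem[Rayo and Segal(2010)]{RS} L. Rayo and I. Segal. Optimal information disclosure. \emph{Journal of Political Economy}, 118, 2010.
\bibitem[Rockafellar and Wets(1998)]{RW} R. T. Rockafellar and R. Wets. \emph{Variational Analysis}. Springer, 1998.
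\bibitem[Schneider(2014)]{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem[Sinai(1992)]{Sinai} Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. \emph{Communications in Mathematical Physics}, 148, 1992.
\bibitem[Zeng(2023)]{Zeng} Y. Zeng. Derandomization of persuasion mechanisms. \emph{Journal of Economic Theory}, 212, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation and tools}

Define two sets of environments,
\[
F_1=\{V=V^p>T\},\qquad F_2=\{V=T>T^p\}.
\]
The equivalence fails on $F_1$. Since $T^p\le V^p$, it holds outside $F_1\cup F_2$. The space of profiles is compact, and the best-response conditions are closed jointly in the profile and the environment. Hence the four payoffs are attained and are upper semicontinuous in the supremum norm. In particular, $F_1$ and $F_2$ are Borel.

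We use Alexandrov's theorem in the following form \citep[see][Theorem 13.51]{RW}. If $v:\R^N\to\R$ is convex, then for almost every $z$ there is a symmetric positive semidefinite matrix $H$ such that, as $x\to0$,
\[
v(z+x)=v(z)+\nabla v(z)\cdot x+\tfrac12x\cdot Hx+o(|x|^2),
\]
and every subgradient of $v$ at $z+x$ equals $\nabla v(z)+Hx+o(|x|)$. We call such a $z$ an \emph{Alexandrov point}.

For continuous $f$, the maximizers of $f(a)+x\cdot a$ on $A$ are subgradients of the maximum value, which is convex in $x$. So the maximizer is unique for almost every $x$.

Apply this to $v(y)=\max_{a\in A}(y\cdot a-|a|^2/2)$, whose maximizers are the points of $A$ nearest to $y$. Write
\[
\ell_y(a)=\tfrac12\big(|a-y|^2-|P(y)-y|^2\big).
\]
At an Alexandrov point $y$ with matrix $H_y$, the map $P$ has derivative $H_y$, and
\begin{equation}\label{eq:r}
r_y(x):=\max_{a\in A}\big[x\cdot(a-P(y))-\ell_y(a)\big]=\tfrac12x\cdot H_yx+o(|x|^2).
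\end{equation}
Thus $A$ is sticky if and only if $H_y=0$ almost everywhere. Taking $x=K(a-P(y))$ gives
\begin{equation}\label{eq:growth}
\ell_y(a)\ge K|a-P(y)|^2-r_y\big(K(a-P(y))\big)\qquad(a\in A,\ K>0).
\end{equation}

For $c>0$, let $Y_c$ be the closed set of $y$ such that $\ell_y(a)\ge c|a-P(y)|^2$ for all $a\in A$. Every Alexandrov point lies in some $Y_c$. Indeed, $r_y$ is Lipschitz, so \eqref{eq:r} gives $r_y(x)\le C|x|^2$ for some $C>0$ and all $x$, and we can take $K=1/(2C)$ in \eqref{eq:growth}. Moreover, $P$ is Lipschitz on $Y_c$ with constant $1/(2c)$, because
\[
(y-y')\cdot(P(y)-P(y'))=\ell_y(P(y'))+\ell_{y'}(P(y))\ge2c|P(y)-P(y')|^2 .
\]

\subsection{Environments in which small lies pay}

In this subsection and the next, $s>0$ and $\alpha=\min\{s,1\}$, so all utilities are $\alpha$-H\"older. When $s<2$, fix $\beta$ and $\gamma$ with
\[
s<\beta<\gamma<2\alpha .
\]

\subsubsection{A rough perturbation}

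Let $\Pi$ be a non-empty set of probability measures on a compact metric space. For each $j\ge1$, let $\psi_{j1},\dots,\psi_{jN}$ be continuous functions with values in $[-1,1]$. Call a continuous function $g$ \emph{isolating} if the following holds for all large $j$: whenever $\pi,\pi'\in\Pi$ both come within $2^{-j\gamma}$ of $v(g):=\sup_{\pi\in\Pi}\int g\,d\pi$, we have $|\int\psi_{jk}\,d(\pi-\pi')|\le1/j$ for all $k$. Let
\begin{equation}\label{eq:W}
W=\sum_{j\ge1}2^{-j\beta}\sum_{k=1}^N\xi_{jk}\psi_{jk},
\end{equation}
where the $\xi_{jk}$ are independent and uniform on $[-1,1]$.

\begin{lem}\label{lem:isolate}
There is a Borel set of isolating functions that, for each continuous $f$, contains $f+W$ almost surely.
\end{lem}

\begin{proof}
Put $t_j=4j2^{-j\gamma}$ and $D_{jk}(g)=v(g+t_j\psi_{jk})+v(g-t_j\psi_{jk})-2v(g)$. If the required bound fails at $(j,k)$, testing the first two terms with the offending measures gives
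\[
D_{jk}(g)\ge t_j/j-2\cdot2^{-j\gamma}=t_j/(2j).
\]
So the Borel set of $g$ with $D_{jk}(g)<t_j/(2j)$ for all large $j$ and all $k$ consists of isolating functions.

Condition on all coefficients in \eqref{eq:W} except $c=2^{-j\beta}\xi_{jk}$. Then $v(f+W)$ is a convex $1$-Lipschitz function of $c\in\R$, so its second derivative is a measure of mass at most $2$. Its second difference $D_{jk}$ is therefore non-negative and has integral at most $2t_j^2$. The set of $c$ with $D_{jk}\ge t_j/(2j)$ has length at most $4jt_j$, and hence probability at most $8j^22^{-j(\gamma-\beta)}$. These bounds are summable, and the Borel--Cantelli lemma applies.
\end{proof}

We will use the vectors $c_j(t)=(\cos2^jt,\sin2^jt)$, which satisfy
\begin{equation}\label{eq:trig}
|c_j(t)-c_j(t')|\ge2\sin\tfrac12\qquad\text{whenever }1\le2^j|t-t'|<2 .
\end{equation}
Write $[a]_l$ for the $l$th coordinate of $a$. Suppose the $\psi_{jk}$ are the components of $p(a)c_j([a]_l)$, where $l\le d$ and $p$ ranges over a fixed finite set of polynomials. Their $C^s$ norms are $O(2^{js})$. Since $\beta>s$, the series \eqref{eq:W} then converges in $C^s$ uniformly in $\xi$, and it has compact range.

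\subsubsection{Inert objectives}

Call $f$ \emph{inert} if it has a unique maximizer $a^*$ on $A$ and
\[
\frac{f(a^*)-f(a)}{|a-a^*|^{2\alpha}}\to\infty\qquad\text{as }a\to a^*,\ a\in A\setminus\{a^*\}.
\]
The limit condition is vacuous if $a^*$ is isolated.

\begin{lem}\label{lem:inert}
Suppose that $0<s<2$, or that $s\ge2$ and $A$ is sticky. There is a random function $W_0$ with compact range in $C^s$ such that $f+W_0$ is almost surely inert for each $f\in C^s$.
\end{lem}

\begin{proof}
Let $x$ be uniform on $[0,1]^d$.

\emph{Case $s<2$.} Let $\Pi$ be the point masses on $A$, and let the $\psi_{jk}$ be the components of $c_j([a]_l)$ for $l\le d$. Set $W_0=x\cdot a+W$, with $x$ and $W$ independent. Almost surely, $g=f+W_0$ is isolating and has a unique maximizer $a^*$. For $a\ne a^*$, let $r=\max_l|[a-a^*]_l|$. If $r$ is small, the integer $j$ with $1\le2^jr<2$ is large. Then \eqref{eq:trig} forces
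\[
g(a^*)-g(a)>2^{-j\gamma}>(r/2)^\gamma .
\]
Since $\gamma<2\alpha$, $g$ is inert.

\emph{Case $s\ge2$.} Set $W_0=x\cdot a$. We show that $g=f+x\cdot a$ is inert for almost every $x\in\R^d$. After rescaling, we may assume that $\nabla f$ is $\frac12$-Lipschitz. We may also assume that $g$ has a unique maximizer $a^*$. Put $y=a^*+\nabla g(a^*)$. By Taylor's theorem, for $a\in A$,
\begin{equation}\label{eq:compare}
\tfrac14|a-a^*|^2\le\tfrac12\big(|a-y|^2-|a^*-y|^2\big)-\big(g(a^*)-g(a)\big)\le\tfrac34|a-a^*|^2 .
\end{equation}
Hence $P(y)=a^*$ and $y\in Y_{1/4}$. Also $x=G(y)$, where
\[
G(y)=y-P(y)-\nabla f(P(y)).
\]
The map $G$ is Lipschitz on $Y_{1/4}$, so it sends null subsets of $Y_{1/4}$ to null sets. Since $A$ is sticky, for almost every $x$ the associated $y$ is therefore an Alexandrov point with $H_y=0$. As $K$ in \eqref{eq:growth} is arbitrary, $\ell_y(a)/|a-a^*|^2\to\infty$. By \eqref{eq:compare}, $g$ is inert.
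\end{proof}

The next lemma is the small-lie argument of \citet{KL}, with inertia in place of a locally constant best response.

\begin{lem}\label{lem:F1}
Under the hypotheses of Lemma~\ref{lem:inert}, $F_1$ is shy.
\end{lem}

\begin{proof}
Use the probe that adds the same $W_0$ to Receiver's utility in every state. Almost surely, the perturbed function $f_E=\sum_{\omega\in E}\mu_0(\omega)u_R(\cdot,\omega)$ is inert for every non-empty $E\subseteq\Omega$. Let $a_E$ be its maximizer.

If $w$ is $\alpha$-H\"older and $a^\varepsilon$ maximizes $f_E+\varepsilon w$, then $a^\varepsilon\to a_E$ as $\varepsilon\to0$, and $f_E(a_E)-f_E(a^\varepsilon)\le C|\varepsilon||a^\varepsilon-a_E|^\alpha$. Inertia gives $|a^\varepsilon-a_E|^\alpha=o(\varepsilon)$.

Suppose a partition is optimal, and that $u_S(a_{E'},\omega)>u_S(a_E,\omega)$ for two of its cells $E,E'$ and some $\omega\in E$. Move probability mass $\varepsilon$ of state $\omega$ from the message of $E$ to that of $E'$. Receiver's objectives become $f_E-\varepsilon u_R(\cdot,\omega)$ and $f_{E'}+\varepsilon u_R(\cdot,\omega)$. Since $u_S$ is $\alpha$-H\"older, Sender's payoff changes by
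\[
\varepsilon\big(u_S(a_{E'},\omega)-u_S(a_E,\omega)\big)+o(\varepsilon),
\]
which contradicts optimality. So no type prefers another cell's action. Let Receiver treat unused messages as one of the used ones. The result is a cheap-talk equilibrium that yields $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We must show that $F_2$ is shy. Let $\Theta$ be the finite-dimensional space of functions $\theta(a,\omega)$ that, in each state, are polynomials in $a$ of degree at most $2|M|$. Given distinct actions $a_1,\dots,a_k$ with $k\le|M|$, some element of $\Theta$ has any prescribed values and gradients at the points $(a_i,\omega)$. To see this, multiply the polynomials $\prod_{i'\ne i}|a-a_{i'}|^2$ by affine functions and add.

Fix $(u_S,u_R)$. Let $\Pi$ be the set of outcomes of persuasion profiles; it does not depend on $u_S$. Our probe adds to $u_S$ an element $\theta$ drawn uniformly from the unit ball of $\Theta$.

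If $s<1$, the probe also adds an independent series \eqref{eq:W}. Its terms are the components of $p(a,\omega)c_j([a]_l)$, where $l\le d$ and $p$ ranges over a basis of $\Theta$ bounded by one on $Q\times\Omega$. By Lemma~\ref{lem:isolate} and Fubini's theorem, for almost every $W$ the function $u_S+W+\theta$ is isolating for almost every $\theta$. We fix such a $W$ and absorb it into $u_S$.

The persuasion payoff $V(\theta)=\max_{\pi\in\Pi}\int(u_S+\theta)\,d\pi$ is convex in $\theta$, and each optimal outcome $\pi$ gives a subgradient $\psi\mapsto\int\psi\,d\pi$. Call $\theta$ \emph{good} if it is an Alexandrov point of $V$ and, when $s<1$, $u_S+\theta$ is isolating. Almost every $\theta$ is good.

\begin{lem}\label{lem:Rpure}
If $\theta$ is good, Receiver does not mix on path in any optimal profile.
\end{lem}

\begin{proof}
Suppose that $a\neq a'$ lie in the support of $\rho(m)$ for an on-path message $m$. Both are best responses. By optimality, both maximize Sender's conditional payoff among best responses. Replacing $\rho(m)$ by $a$ or by $a'$ thus gives two optimal outcomes with different mean actions. These are distinct subgradients of $V$ at a point of differentiability, which is impossible.
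\end{proof}

At a good $\theta$, every optimal outcome therefore uses at most $|M|$ actions. Say that it has a \emph{tie} if, in some state, it puts positive probability on two distinct actions that give the same value of $u_S+\theta$ in that state.

\begin{lem}\label{lem:ties}
For almost every good $\theta$, no optimal outcome has a tie.
\end{lem}

\begin{proof}
Suppose otherwise. For each offending $\theta$, choose an optimal outcome with a tie. List its actions as $a_1,\dots,a_k$, so that the tie is between $a_1$ and $a_2$ in a state $\omega^*$. Choose disjoint closed balls $B_i\ni a_i$ with rational centers and radii. There are countably many values of $(k,\omega^*,B_1,\dots,B_k)$, so one of them occurs on a set $S$ of positive outer measure. Let $\theta\in S$ be a point of outer density one of $S$. Write $\pi$ for its chosen outcome, $u=u_S+\theta$, and $H$ for the Hessian of $V$ at $\theta$, viewed as a bilinear form on $\Theta$.

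Fix $\varphi\in\Theta$. By density, there are $\theta_t=\theta+t\varphi+o(t)$ in $S$ as $t\downarrow0$. Let $\pi_t$ be their chosen outcomes, with actions $a_i^t\in B_i$. Alexandrov's theorem gives
\begin{equation}\label{eq:moments}
\int\psi\,d(\pi_t-\pi)=tH(\varphi,\psi)+o(t)\qquad\text{for all }\psi\in\Theta .
\end{equation}
Any limit point of $\pi_t$ thus agrees with $\pi$ on $\Theta$. Testing with $\prod_i|a-a_i|^2$ shows that it uses only the actions $a_i$, and interpolation then shows that it equals $\pi$. Since the balls are disjoint, $a_i^t\to a_i$ and $\pi_t(a_i^t,\omega)\to\pi(a_i,\omega)$. Subtracting the tie at $\theta$ from the tie at $\theta_t$ gives
\begin{equation}\label{eq:tie}
t\big[\varphi(a_1,\omega^*)-\varphi(a_2,\omega^*)\big]+R_t=o(t),
\end{equation}
where
\[
R_t=\big[u(a_1^t,\omega^*)-u(a_1,\omega^*)\big]-\big[u(a_2^t,\omega^*)-u(a_2,\omega^*)\big].
\]
We will show that $R_t=o(t)$ for every $\varphi$. This contradicts \eqref{eq:tie}, because some $\varphi$ separates $(a_1,\omega^*)$ from $(a_2,\omega^*)$. Let $r_t=\max_{i,l}|[a_i^t-a_i]_l|$.

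\emph{Case $s\ge1$.} If $\psi\in\Theta$ vanishes at every $(a_i,\omega)$, then
\begin{equation}\label{eq:taylor}
\int\psi\,d(\pi_t-\pi)=\sum_{i,\omega}\pi(a_i,\omega)\nabla\psi(a_i,\omega)\cdot(a_i^t-a_i)+o(r_t).
\end{equation}
The gradients can be chosen so that the sum is any given coordinate of any $a_i^t-a_i$. With \eqref{eq:moments}, this yields $r_t=O(t)+o(r_t)$, so $r_t=O(t)$.

Choose $\psi^*\in\Theta$ that vanishes at every $(a_i,\omega)$ and has zero gradient there, except that
\[
\nabla\psi^*(a_1,\omega^*)=\frac{\nabla u(a_1,\omega^*)}{\pi(a_1,\omega^*)},\qquad
\nabla\psi^*(a_2,\omega^*)=-\frac{\nabla u(a_2,\omega^*)}{\pi(a_2,\omega^*)}.
\]
This choice does not depend on $\varphi$. By \eqref{eq:moments} and \eqref{eq:taylor}, $R_t=tH(\varphi,\psi^*)+o(t)$. For $\varphi=\psi^*$, the bracket in \eqref{eq:tie} is zero, so $H(\psi^*,\psi^*)=0$. Since $H$ is positive semidefinite, $H(\varphi,\psi^*)=0$ for every $\varphi$. Hence $R_t=o(t)$.

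\emph{Case $s<1$.} Optimality of $\pi_t$ and \eqref{eq:moments} give
\[
\int u\,d(\pi-\pi_t)\le\int(\theta_t-\theta)\,d(\pi_t-\pi)=O(t^2).
\]
When $r_t>0$, let $(i,l)$ attain the maximum in its definition, and let $j$ satisfy $1\le2^jr_t<2$. Let $p_i\in\Theta$ equal one at $a_i$ and zero at the other $a_{i'}$, in every state. Then
\[
\int p_i(a,\omega)\,c_j([a]_l)\,d(\pi_t-\pi)=\pi(\{a_i\}\times\Omega)\big(c_j([a_i^t]_l)-c_j([a_i]_l)\big)+o(1).
\]
By \eqref{eq:trig}, this is bounded away from zero, while $j\to\infty$ as $t\downarrow0$. Since $u$ is isolating and each $p_i$ is a fixed combination of the basis, for small $t$ we must have
\[
\int u\,d(\pi-\pi_t)>2^{-j\gamma}>(r_t/2)^\gamma .
\]
Therefore $R_t=O(r_t^s)=O(t^{2s/\gamma})=o(t)$.
\end{proof}

Take a good $\theta$ at which no optimal outcome has a tie, and suppose that a cheap-talk equilibrium yields $V$. By Lemma~\ref{lem:Rpure}, each on-path message induces a single action. Sender is indifferent among the messages that he sends in a given state, so they all induce the same action.

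As in Lemma 5 of \citet{KL}, merge the messages that induce the same action, and let unused messages induce one of the used actions. Receiver still best responds, because her objective after a merged message is a sum of objectives with a common maximizer. Sender has no new deviation. This partitional equilibrium yields $V$. Hence $F_2$ is shy. \qed

\subsection{The counterexamples}

\subsubsection{Smooth utilities}

\begin{prop}\label{prop:smooth}
If $s\ge2$ and $A$ is not sticky, then $F_1$ is not shy.
\end{prop}

\begin{proof}
\emph{Step 1: construction.} For some coordinate vector $e$, we have $e\cdot H_ye>0$ on a set of positive measure. By \eqref{eq:r}, there are $\kappa\in(0,1]$ and a measurable set $Y\subseteq Y_{2\kappa}$ of positive measure such that
\begin{equation}\label{eq:responsive}
r_y(-te)\ge\kappa t^2\qquad\text{for all }y\in Y\text{ and }0\le t\le\kappa .
\end{equation}
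By the density theorem and Fubini's theorem, $Y$ has density points $\bar y_i=\bar y+t_ie$ with $0\le t_1<\dots<t_n\le\kappa$. Put
\[
\delta=\min_i(t_{i+1}-t_i),\qquad\eta=\frac{\kappa^2\delta}{100},\qquad K=\frac{64}{\kappa^2\delta}.
\]
For $x=(x_1,\dots,x_n)\in\R^{dn}$, define the environment $u^x$ by
\[
u_S^x(a,i)=K^i\,e\cdot a,\qquad u_R^x(a,i)=x_i\cdot a-\tfrac12|a|^2 .
\]
Let $U$ be the open set of environments $(g,h)$ such that $|\nabla g_i|$, $|\nabla h_i|$ and $\|\nabla^2h_i\|$ are less than $\eta$ on $Q$ in every state $i$. We claim that, for each $(g,h)\in U$, the set of $x$ with $u^x+(g,h)\in F_1$ has positive measure.

Choose $y_i\in Y$ with $|y_i-\bar y_i|<\eta$, and set
\[
a_i=P(y_i),\qquad x_i=y_i-\nabla h_i(a_i).
\]
On $Y$, the map $\nabla h_i\circ P$ has Lipschitz constant at most $\eta/(4\kappa)<1/2$. So $y_i\mapsto x_i$ is bi-Lipschitz, and the vectors $x$ obtained in this way form a set of positive measure. Fix one of them and write $(u_S,u_R)=u^x+(g,h)$. Steps 2 and 3 show that this environment is in $F_1$.

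\emph{Step 2: Receiver's response.} Her loss in state $i$, $L_i(a)=u_R(a_i,i)-u_R(a,i)$, differs from $\ell_{y_i}(a)$ by at most $\frac\eta2|a-a_i|^2$. Hence
\begin{equation}\label{eq:loss}
\kappa|a-a_i|^2\le L_i(a)\le2\ell_{y_i}(a)\qquad(a\in A).
\end{equation}
In particular, $a_i$ is her unique best action in state $i$.

Fix a state $i$, a belief $\mu$, and a best response $a$ to $\mu$. Let $\mu^-=\sum_{j<i}\mu_j$ and $\mu^+=\sum_{j>i}\mu_j$. The function $u_R(b,j)-u_R(b,i)-(t_j-t_i)\,e\cdot b$ is $6\eta$-Lipschitz in $b$. Her expected utility from action $b$ can therefore be written as $u_R(b,i)-t\,e\cdot b+z(b)$, where
\[
t=\sum_{j<i}\mu_j(t_i-t_j)\in[\delta\mu^-,\kappa\mu^-]
\]
and $z$ is Lipschitz with constant $\zeta=6\eta\mu^-+2\mu^+$. We claim that
\begin{equation}\label{eq:response}
|a-a_i|\le\frac{t+\zeta}{\kappa},\qquad e\cdot(a_i-a)\ge\frac{\kappa t}{2}-\frac{3\zeta}{\kappa}.
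\end{equation}
Comparing $a$ with $a_i$ gives $L_i(a)\le(t+\zeta)|a-a_i|$, so the first inequality follows from \eqref{eq:loss}. If $\zeta\ge t$, the first inequality implies the second.

Suppose $\zeta<t$. By \eqref{eq:responsive} at $t/2$ and \eqref{eq:loss}, some $b\in A$ satisfies
\[
t\,e\cdot(a_i-b)-L_i(b)\ge\kappa t^2/2 .
\]
Then $|b-a_i|\le t/\kappa$ by \eqref{eq:loss}, and so $|a-b|\le3t/\kappa$. Comparing $a$ with $b$ gives
\[
t\,e\cdot(a_i-a)\ge t\,e\cdot(a_i-a)-L_i(a)\ge\frac{\kappa t^2}{2}-\frac{3\zeta t}{\kappa}.
\]
This proves \eqref{eq:response}.

\emph{Step 3: Sender's payoff.} From \eqref{eq:response} and the choice of $\eta$,
\begin{equation}\label{eq:sender}
e\cdot(a-a_i)+\eta|a-a_i|\le-\frac{\kappa\delta}{2}\mu^-+\frac{\eta\mu^-+4\zeta}{\kappa}=-\frac{\kappa\delta}{4}\mu^-+\frac8\kappa\mu^+ .
\end{equation}
The difference $u_S(a,i)-u_S(a_i,i)$ is at most $K^i$ times the left side. Summing over states,
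\[
\sum_i\mu_i\big(u_S(a,i)-u_S(a_i,i)\big)\le\sum_{j<i}\mu_i\mu_j\Big(\frac{8K^j}{\kappa}-\frac{\kappa\delta K^i}{4}\Big).
\]
By the choice of $K$, the right side is negative unless $\mu$ is degenerate. Averaging over posteriors shows that full revelation is optimal and that every optimal profile induces $a_i$ in state $i$. Thus $V=V^p$.

Now apply \eqref{eq:sender} with $i=2$ and $\mu$ concentrated on state $1$. It gives $e\cdot(a_1-a_2)+\eta|a_1-a_2|<0$, so $u_S(a_2,1)>u_S(a_1,1)$. No optimal profile is a cheap-talk equilibrium, and $V>T$. This proves the claim of Step 1.

\emph{Step 4: no probe works.} Let $W$ be any probe. Finitely many translates of $U$ cover its range, so $\Pr(W-w\in U)>0$ for some environment $w$. By the claim and Tonelli's theorem,
\[
\int_{\R^{dn}}\Pr(u^x-w+W\in F_1)\,dx>0 .
\]
Hence the integrand is positive for some $x$.
\end{proof}

\subsubsection{Continuous utilities}

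\begin{prop}\label{prop:cont}
If $s=0$ and $A$ is infinite, then $F_1$ contains a translate of every compact set of environments. In particular, it is not shy.
\end{prop}

\begin{proof}
The set $F_1$ is invariant under positive scaling, and a compact set of environments is equicontinuous. After rescaling, we may therefore assume that each component $w$ of each of its members satisfies
\[
|w(a)-w(a')|\le\nu(|a-a'|)/8,
\]
where $\nu$ is continuous and strictly increasing, $\nu(0)=0$, and $\nu\le1/4$.

Let $a^*$ be an accumulation point of $A$. Choose $a_0,a_1,\ldots\in A$ such that $r_j=|a_j-a^*|$ decreases strictly to zero and $\nu(r_j)\le4^{-j-1}$. Let $\chi$ interpolate linearly between the values $\chi(r_j)=2^{-j}$, with $\chi(0)=0$ and $\chi=1$ beyond $r_0$. Then $\chi^2\ge\nu$. Define the continuous function
\[
h(a)=\min\{\chi(|a-a^*|),\ 1-\nu(|a-a_0|)\}.
\]
We have $h(a^*)=0$ and $h(a_j)=2^{-j}$ for all $j\ge0$, and $0<h<1$ except at $a^*$ and $a_0$. Each component $w$, and each average of components, satisfies
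\[
|w(a)-w(a^*)|\le h(a)^2/8,\qquad|w(a)-w(a_0)|\le(1-h(a))/8 .
\]
Add any member of the compact set to the environment
\[
(u_S,u_R)(\cdot,i)=(-h,\ h)\quad\text{for }i<n,\qquad(u_S,u_R)(\cdot,n)=(-200h,\ -h^2).
\]

Consider a belief that assigns probability $p$ to the states $i<n$. If $p\ge3/4$, Receiver's gain from choosing $a_0$ over $a$ is at least $(1-h(a))(p-2(1-p)-\frac18)$. This is positive for $a\ne a_0$, so she chooses $a_0$.

If $p<3/4$, her gain from choosing $a$ over $a^*$ lies between $ph(a)-2h(a)^2$ and $ph(a)-h(a)^2/8$. At $p=0$, she therefore chooses $a^*$. For $p>0$, some $a_j$ has $p/8<h(a_j)\le p/4$ and gives her a gain of at least $p^2/16$. So every best response has $h(a)\ge p/16$.

The partition that separates state $n$ from the rest induces $a^*$ in state $n$ and $a_0$ otherwise. Relative to that assignment of actions, Sender's expected gain at a belief with best response $a$ is at most
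\[
2p(1-h(a))-199(1-p)h(a).
\]
This is negative for $3/4\le p<1$, where $h(a)=1$. For $0<p<3/4$, it is at most $2p-199p/64<0$. Hence the partition is optimal, and every optimal profile has its outcome. In state $1$, Sender strictly prefers $a^*$ to $a_0$. Thus $V=V^p>T$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sticky} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:sticky}]
(i) Along a line parallel to the $l$th axis, $[P]_l$ is monotone and has a null range, so its derivative is zero almost everywhere. By Fubini's theorem, $H_y$ has zero diagonal for almost every $y$. A positive semidefinite matrix with zero diagonal is zero.

(ii) The map $P$ is the identity on $A$. So $H_y$ is the identity matrix at each density point of $A$ that is an Alexandrov point.

(iii) For $j\ge1$, let $S_j$ be the compact set of points at distance exactly $2^{-j}$ from $A$. Let $D_j\subseteq S_j$ be a finite $2^{-j-1}$-net, and let $D=\bigcup_jD_j$. Then $A\cup D$ is compact, and each point of $D$ is isolated in it. If $y\notin A$, the segment from $y$ to a nearest point of $A$ crosses some $S_j$. A point of $D_j$ near the crossing is strictly closer to $y$ than $A$ is. So almost every $y$ has a unique nearest point in $A\cup D$, and that point is isolated. The nearest-point map is constant near each such $y$.
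\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $0<s<2$, or that $s\ge2$ and $A$ is sticky. Then $F_1\cup F_2$ is shy by Lemma~\ref{lem:F1} and Theorem~\ref{thm:converse}. If $A$ is finite, it is sticky, and every continuous environment agrees on $A$ with a smooth one. The probe for $s=\infty$ then also works for $s=0$, which recovers the theorem of \citet{KL}. Propositions~\ref{prop:smooth} and~\ref{prop:cont} cover all remaining cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:states}}

We now describe an outcome by the probabilities $\pi(a|\omega)$. Since $|M|\ge|A|$, the outcomes of persuasion profiles are those that satisfy the obedience constraints
\begin{equation}\label{eq:obey}
\int\pi(a|\omega)\big(u_R(a,\omega)-u_R(b,\omega)\big)\,d\mu_0(\omega)\ge0\qquad(a\ne b).
\end{equation}

\subsubsection{Priors with an atomless part}

Let $\Omega_c$ be the complement of the atoms, and suppose $\mu_0(\Omega_c)>0$. Choose $G\subset\Omega_c$ with a third of its mass. We adapt the prosecutor's problem of \citet{KG}. Action $0$ gives both players zero. Action $1$ gives Sender $1$ on $\Omega_c$ and $-1$ elsewhere. It gives Receiver $1$ on $G$ and $-1$ elsewhere. Any further action gives both players $-2$.

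Take any environment within $1/100$ of this one. Only actions $0$ and $1$ are played on path. An optimal outcome exists by weak$^*$ compactness. It chooses action $0$ at every atom, since switching to $0$ there benefits Sender and relaxes the constraints between $0$ and $1$. By Lyapunov's convexity theorem, $\pi(1|\cdot)$ can be replaced on $\Omega_c$ by an indicator function without changing Sender's payoff or the integrals in \eqref{eq:obey}. Hence $V=V^p$.

Suppose a cheap-talk equilibrium uses action $1$. Let $M^*$ be the set of on-path messages after which that action is most likely. Almost every type in $\Omega_c$ sends only messages in $M^*$. Conditional on $M^*$, Receiver then strictly prefers $0$ to $1$, although she weakly prefers $1$ after each message in $M^*$. This is a contradiction, so cheap talk always yields action $0$. Revealing whether $\omega\in G$ gives Sender strictly more. Hence $V>T$.

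\subsubsection{Purely atomic priors}

We need a fact about sums of polytopes. It can be derived from the theory of mixed area measures \citep{Sch}, but a direct proof is short. Let $\pr:\R\times\R^k\to\R^k$ be the projection, where $k\ge1$.

\begin{lem}\label{lem:polytopes}
Let $Z=\sum_jZ_j$ be a finite or countable sum of polytopes in $\R\times\R^k$, with $\sum_j\max_{z\in Z_j}|z|<\infty$. Let $v(c)=\max\{z_0:(z_0,c)\in Z\}$. Almost every $c\in\pr Z$ has a neighborhood on which $v$ is defined and affine.
\end{lem}

\begin{proof}
For a compact convex set $X$ and $\lambda\in\R^k$, let $\Phi(X,\lambda)$ be the projection of the face of $X$ that maximizes $z_0+\lambda\cdot c$. Let $Z^N=\sum_{j\le N}Z_j$. Since $Z^N$ is a polytope, the sets $\Phi(Z^N,\lambda)$ cover $\pr Z^N$ as $\lambda$ ranges over some finite set.

Faces add under Minkowski addition, so $\Phi(Z,\lambda)$ contains a translate of $\Phi(Z^N,\lambda)$. On $\Phi(Z,\lambda)$, the function $v$ is affine with gradient $-\lambda$. These convex sets therefore have disjoint interiors for distinct $\lambda$. It follows that $v$ is locally affine on a set of volume at least $\vol(\pr Z^N)$. Volume is continuous on compact convex sets, so this bound converges to $\vol(\pr Z)$.
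\end{proof}

Label the atoms $\omega=1,2,\dots$ and discard the remaining null set. Profiles form a compact space in the product topology, and payoffs are jointly continuous. So the four payoffs are again attained, and $F_1$ and $F_2$ are Borel. Our probe adds to each $u_S(a,\omega)$ and each $u_R(a,\omega)$ an independent variable uniform on $[0,1/\omega]$. Its range is compact.

The payoff $V$ is convex in each of the countably many numbers $u_S(a,\omega)$, so it is almost surely differentiable in each. The derivative equals $\mu_0(\omega)\pi(a|\omega)$ for every optimal $\pi$. Hence the optimal outcome $\pi$ is almost surely unique, and Receiver cannot mix on path in an optimal profile. Almost surely, Sender is also never indifferent between two actions in a state. Merging messages as in the proof of Theorem~\ref{thm:converse} shows that $F_2$ has probability zero.

Now suppose that the environment is in $F_1$ and that $\pi$ is unique. Then $\pi$ is deterministic. Let $B$ be the set of actions that it uses. Let $J$ be the set of pairs $(a,b)$ with $a\in B$ and $b\ne a$ for which \eqref{eq:obey} binds. If $J$ were empty, any small shift of probability between actions in $B$ would preserve obedience. No type could then prefer another action in $B$, and $\pi$ would be a cheap-talk outcome. So $J$ is non-empty.

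For each $a\in B$, choose a state $\omega_a$ in which $\pi$ selects $a$, and call it an \emph{anchor}. There are countably many possibilities for $(B,J,(\omega_a)_{a\in B})$. It suffices to fix one and show that it occurs with probability zero.

Call an outcome \emph{admissible} if it uses only actions in $B$ and selects $a$ at $\omega_a$ for each $a\in B$. To each admissible outcome, attach the vector in $\R\times\R^J$ that lists the contributions of the non-anchor states to Sender's payoff and to the integrals \eqref{eq:obey} indexed by $J$. These vectors form a sum $Z$ of polytopes, one for each non-anchor state, and $Z$ satisfies the hypothesis of Lemma~\ref{lem:polytopes}. The vector attached to $\pi$ has the form $(z_0,c)$, where
\[
c_{ab}=\mu_0(\omega_a)\big(u_R(b,\omega_a)-u_R(a,\omega_a)\big)\qquad\text{for }(a,b)\in J .
\]
The set $Z$ depends only on utilities in the non-anchor states. The vector $c$ depends only on utilities at the anchors, and it has a density. By Lemma~\ref{lem:polytopes} and independence, almost surely either $c\notin\pr Z$ or $v$ is affine near $c$. The first alternative is impossible, since $(z_0,c)\in Z$.

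To exclude the second, consider an admissible $\pi'$ with vector $(z_0',c)$ and $z_0'\ge z_0$. For small $\varepsilon>0$, the outcome $(1-\varepsilon)\pi+\varepsilon\pi'$ is obedient: the constraints in $J$ still bind, and the other constraints for actions in $B$ remain slack. It is therefore optimal, and uniqueness gives $\pi'=\pi$. Thus $\pi$ is the only admissible outcome with vector $(v(c),c)$.

If $v$ were affine near $c$, this vector would be the midpoint of two distinct points of $Z$. Then $\pi$ would be the average of two distinct outcomes, which is impossible for a deterministic outcome. Hence $F_1$ has probability zero, and $F_1\cup F_2$ is shy. \qed

\end{document}
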